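# Exponentially small nonadditivity of weakly correlated symbolic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the additive conditional probability function can hold for a stationary symbolic sequence whose pair correlations are prescribed at distances $1,\dots,N$. Let $\varepsilon$ be the normalized variance of the best linear prediction of a letter. For fixed positive letter frequencies and $\varepsilon$ below a constant, we construct an ergodic $N$-step Markov chain with exactly the prescribed correlations and with mean-square deviation from additivity at most $e^{-c/\varepsilon}$. The constant $c$ depends neither on $N$ nor on the shape of the spectrum. A matching lower bound shows that the order $1/\varepsilon$ of the exponent is optimal. We find the exponent itself when the Fourier transform of the memory function is uniformly small, each memory coefficient is $o(\varepsilon)$, and $\ln N=o(1/\varepsilon)$. Under these conditions no exactly additive chain exists, and for unbiased binary sequences the least deviation is $\exp[-(1+o(1))/(2\varepsilon)]$.

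## I. INTRODUCTION

Texts, genomes and coarse-grained time series are words in a finite alphabet whose letters stay correlated over long distances. A general Markov chain with memory $N$ needs exponentially many parameters to describe them. Pair correlations, by contrast, can be measured at almost every distance. The additive Markov chain [2] is built from these data alone. Its conditional probability function (CPF) is a sum of separate contributions from the preceding $N$ letters.

Melnik and Usatenko [1] developed this model for a general finite alphabet. They proposed it as a generator of sequences with given weak correlations and derived from it the entropy estimate

$$
h_N\simeq h_0-\frac1{2\ln2}\sum_{r=1}^N\sum_{\alpha,\beta}\frac{C_{\alpha\beta}^2(r)}{p_\alpha p_\beta}. \tag{1}
$$

Here $p_\alpha$ are the letter frequencies, $h_0$ is their entropy, and $C_{\alpha\beta}(r)$ is the covariance of the indicators of $\alpha$ and of $\beta$ at a distance $r$ after it. Later work treats the additive CPF as the first term of a multilinear expansion [3] and as a model of text generation [4].

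The difficulty with the model is that a linear function can be negative. The usual safeguard is to keep the sum of the *absolute values* of the memory coefficients small. Equation (1), however, involves a sum of *squares*, which for a long memory can be small while the sum of absolute values is arbitrarily large. Cutting off the negative values changes the correlations. Other constructions, such as iterative filtering [5] and cluster expansions [6], also rely on absolute summability and do not estimate the CPF given the past. Some positive definite functions are not the correlation function of any finite-valued stationary sequence [7].

We therefore ask: among all stationary sequences with exactly the prescribed correlations, how small can the nonadditive part of the CPF be? We know of no earlier estimate of this minimum outside the case where it vanishes.

The answer is governed by the variance $\varepsilon$ of the best linear predictor, which for nearly white spectra is asymptotic to the double sum in Eq. (1). For small $\varepsilon$ the minimum is at most $e^{-c/\varepsilon}$, uniformly in $N$ (Theorem 1). For nearly white spectra we bound it from both sides by the probability that the additive formula returns a negative value on an uncorrelated text (Theorem 2). The two bounds differ by a small shift of the threshold, a factor $O(N)$ and an exponentially small error. For a spread-out memory of subexponential length they give the exact exponent.

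The construction builds on the solution of the Komlós problem by Guo, Fang and Lu [8], in the elementary form found by Karingula and Lovett [9]. We need a version that keeps a sum in a cube while disturbing a martingale only exponentially rarely. The closest results we know concern independent signs and vectors of norm at most one. Smirnov and Vershynin [10] keep all partial sums in a cube of side $O(T)$ by discarding a fraction $O(1/T)$ of the steps. Akbas and Sra [11] show that at least a fraction $e^{-O(n/T^2)}$ of the signings of $n$ vectors end in such a cube.

The paper is arranged as follows. Section II defines the nonadditivity and derives the uniform upper bound, which is discussed in Sec. III. Section IV treats nearly white sequences. Section V computes the exponent and gives examples. The appendices prove the auxiliary statements.

## II. NONADDITIVITY OF SYMBOLIC MARKOV CHAINS

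Fix an alphabet $A$ of $m\ge2$ letters with frequencies $p_\alpha>0$. Put $d=m-1$ and $p_*=\min p_\alpha$. Unless stated otherwise, constants depend only on $p$.

Complete the constant function to an orthonormal basis of $L^2(p)$. This gives vectors $\xi_\alpha\in\mathbb R^d$ with

$$
\sum_\alpha p_\alpha\xi_\alpha=0,\qquad \sum_\alpha p_\alpha\xi_\alpha\xi_\alpha^T=I,\qquad |\xi_\alpha|^2=\frac1{p_\alpha}-1 .
$$

They are the vertices of a simplex $\mathcal S$, whose diameter we denote by $B$. The barycentric coordinates of a point $z$ are

$$
q_\beta(z)=p_\beta\,(1+\langle z,\xi_\beta\rangle).
$$

Thus a law on $A$ is determined by its mean $z\in\mathcal S$. With $\tau=\sqrt{p_*}/4$, we have $q_\beta(z)\ge p_\beta/2$ whenever $|z|\le2\tau$.

We identify a letter $a_t$ with $X_t=\xi_{a_t}$. Prescribing the pair correlations means prescribing the matrices $R(r)=\mathbb E X_tX_{t-r}^T$, since

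$$
C_{\alpha\beta}(r)=p_\alpha p_\beta\,\xi_\beta^TR(r)\xi_\alpha .
$$

Put $R(0)=I$ and $R(-r)=R(r)^T$. The data $R(1),\dots,R(N)$ are *admissible* if the block matrix $T=(R(i-j))_{0\le i,j\le N}$ is positive definite. A stationary sequence *realizes* the data if it has frequencies $p$ and these correlations.

For a filter $G$ we write $(G*X)_t=\sum_rG(r)X_{t-r}$ and $\hat G(\omega)=\sum_rG(r)e^{-ir\omega}$. We use the Hilbert–Schmidt norm for $G(r)$ and the operator norm for $\hat G(\omega)$, and put

$$
\|G\|_2^2=\sum_r\|G(r)\|^2,\qquad \|G\|_\infty=\sup_\omega\|\hat G(\omega)\|.
$$

Integrals over $\omega\in[-\pi,\pi]$ are taken with respect to $d\omega/2\pi$.

The memory function $F(1),\dots,F(N)$ is the solution of the Yule–Walker equations $R(r)=\sum_sF(s)R(r-s)$, $1\le r\le N$. The additive CPF of Ref. [1] is

$$
P_{\rm add}(\beta\,|\,a_{-N}^{-1})=q_\beta\big((F*X)_0\big).
$$

For every realization, $F*X$ is the best linear predictor. Its variance is determined by the data:

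$$
\varepsilon=\operatorname{tr}(I-\Sigma),\qquad \Sigma=I-\sum_rF(r)R(r)^T .
$$

We define the *nonadditivity* of a realization by

$$
\mathcal D=\mathbb E\sum_\beta\frac{[P(\beta|a_{-N}^{-1})-P_{\rm add}(\beta|a_{-N}^{-1})]^2}{p_\beta}
=\mathbb E\big|\mathbb E[X_0|a_{-N}^{-1}]-(F*X)_0\big|^2 .
$$

By orthogonality,

$$
\mathcal D=\mathcal E-\varepsilon,\qquad \mathcal E=\mathbb E\big|\mathbb E[X_0|a_{-N}^{-1}]\big|^2. \tag{2}
$$

The quantity $\mathcal E$ is a continuous function of the law of $(N+1)$-words. It is also convex, being the supremum of $2\mathbb E\langle X_0,g\rangle-\mathbb E|g|^2$ over functions $g$ of $a_{-N}^{-1}$. Let $\mathcal D_{\min}$ be the least value of $\mathcal D$ over all realizations. It vanishes exactly when an additive chain with the given correlations exists.

**Theorem 1.** *There are $\varepsilon_0,c>0$, depending only on $p$, with the following property. For every $N$, all admissible data with $0<\varepsilon\le\varepsilon_0$ are realized by an $N$-step Markov chain with strictly positive transition probabilities and*

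$$
\mathcal D\le e^{-c/\varepsilon}. \tag{3}
$$

We use a classical fact about autoregressions [12]. The filter $I-F$ has a causal inverse $I+\Psi$ with exponentially decaying coefficients. Applied to white noise of covariance $\Sigma$, this inverse produces the correlations $R(r)$, $|r|\le N$. In particular,

$$
\Phi(\Sigma)=I,\qquad\text{where}\quad \Phi(H)=H+\sum_{r\ge1}\Psi(r)H\Psi(r)^T .
$$

For $\varepsilon\le1/4$ we have $\Sigma\succeq\frac34I$. Hence $\|\Psi\|_2^2\le2\varepsilon$, and $\Phi$ has an inverse of norm at most 2.

It follows that a stationary sequence of letters realizes the data if its residual $e=X-F*X$ satisfies

$$
\mathbb Ee_0=0,\qquad \mathbb Ee_re_0^T=0\quad(r\ge1). \tag{4}
$$

Indeed, $X=(I+\Psi)*e$ then has mean zero. So its frequencies are $p$ and its covariance is $I$, and the invertibility of $\Phi$ gives $\mathbb Ee_0e_0^T=\Sigma$.

The following generator is constructed in Appendices A and B. Its recursion is that of sigma–delta modulation, where stability is usually ensured by an $\ell^1$ bound on the filter [13].

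**Proposition 1.** *There are $\rho_0,c_1>0$ with the following property. Let $G$ be a summable filter supported on $r\ge1$, with $\|G\|_2^2\le\rho\le\rho_0$. Let $s$ be a stationary process with $|s_t|\le\tau$. Then there is a jointly stationary triple $(s,X,Y)$, in which $X$ is a sequence of letters and $|Y_t|\le B$, such that*

$$
X=s+Y+G*Y,\qquad \mathbb E\big|\mathbb E[Y_0|\mathcal F_{-1}]\big|\le e^{-c_1/\rho}.
$$

*Here $\mathcal F_t$ is generated by the whole of $s$ and by $Y_{t'}$, $t'\le t$.*

With $G=\Psi$ and $s=0$ this already gives a nearly additive sequence. It remains to make the correlations exact at a cost independent of $N$.

*Proof of Theorem 1.* Let $\varepsilon$ be small, and define $\theta$ by $\theta^8=e^{-c_1/(9\varepsilon)}$. Let $\mathcal P$ be the set of stationary laws of letters satisfying

$$
\mathbb E\big|\mathbb E[e_0|a_{-N}^{-1}]\big|^2\le4\theta .
$$

Like the sublevel sets of $\mathcal E$, this set is convex and weakly compact. We show that one of its laws satisfies Eq. (4).

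By compactness it is enough to treat finitely many equations at a time. By separation it is then enough to find a law in $\mathcal P$ with

$$
\langle g,\mathbb Ee_0\rangle+\mathbb E\langle e_0,(J*e)_0\rangle<0 \tag{5}
$$

for any given vector $g$ and any finitely supported real filter $J$ with $J(0)=0$ and $J(-r)=J(r)^T$. A strictly separating functional can be perturbed, so we may assume $J\ne0$. We normalize $\int\|\hat J\|=1$.

Let $\lambda(\omega)$ be the negative part of the least eigenvalue of the Hermitian matrix $\hat J(\omega)$. Since $\int\hat J=0$, we have $\int\lambda\ge1/(2d)$. The plan is to suppress the frequencies where $\hat J$ is large and to add one weak sinusoid where it is negative.

*The suppressing filter.* For $0<\delta\le\theta^2$ put

$$
w(\omega)=\min\Big\{1,\ \frac{1}{\theta^2\|\hat J(\omega)\|},\ \delta+\frac{|\omega|}\delta\Big\}.
$$

The set $\Omega=\{w<1\}$ has measure at most $2\theta^2$, and $\int\ln(1/w)\le2\theta^2$. The function $\ln w$ is even and Lipschitz, so its Fourier coefficients $l_r$ are real and summable.

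The Taylor coefficients of $\exp\sum_{r\ge1}l_rz^r$ define a summable causal scalar filter $Q$ with

$$
Q(0)=1,\qquad |\hat Q|^2=\kappa w,\qquad \kappa=e^{-l_0}\le1+4\theta^2\le2 .
$$

Hence $\|Q-1\|_2\le2\theta$. The filter $G=(I+\Psi)*Q-I$ therefore satisfies $\|G\|_2\le2\sqrt\varepsilon+2\sqrt d\,\theta\le3\sqrt\varepsilon$.

*The sinusoid.* Put $u(\omega)=\theta^{-1}+8\tau^{-2}\|\hat\Psi(\omega)\|^2$. Let $\Gamma=\max\lambda/u$ be attained at $\omega_*$. For small $\varepsilon$ we have $\int u\le2/\theta$, and so

$$
\Gamma\ge\frac\theta{4d},\qquad
\int_\Omega\lambda\le\Gamma\Big(2\theta+\frac{16\varepsilon}{\tau^2}\Big)\le\frac\Gamma{8B^2}. \tag{6}
$$

Let $f\in\mathbb C^d$ be a unit eigenvector of $\hat J(\omega_*)$ with eigenvalue $-\lambda(\omega_*)$. With a uniform random phase $\phi$, set

$$
\zeta_t=\sqrt{2/u(\omega_*)}\;\operatorname{Re}\big(fe^{i(\omega_*t+\phi)}\big).
$$

Then $J*\zeta=-\lambda(\omega_*)\zeta$ and $\mathbb E|\zeta_0|^2=1/u(\omega_*)\le\theta$. The signal $s=(I+\Psi)*\zeta$ obeys $|s_t|\le\sqrt{2\theta}+\tau/2\le\tau$.

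*The sequence.* Apply Proposition 1 with these $G$ and $s$ and with $\rho=9\varepsilon$. The residual of the resulting sequence is $e=Q*Y+\zeta$.

Write $Y=W+D$, where $D_t=\mathbb E[Y_t|\mathcal F_{t-1}]$. Then $\mathbb E|D_0|^2\le B\theta^8$. The process $W$ is white, is orthogonal to $\zeta$, and has a covariance $\Sigma_W$ of trace at most $B^2$. We have

$$
\mathbb E[e_0|\mathcal F_{-1}]=(Q*D)_0+((Q-1)*W)_0+\zeta_0 .
$$

The $L^2$ norm of the right side is at most $\sqrt{2B}\,\theta^4+2B\theta+\sqrt\theta\le2\sqrt\theta$. Thus the law of $X$ belongs to $\mathcal P$.

The quadratic form in Eq. (5) has three parts. The part containing only $\zeta$ equals $-\Gamma$.

The part containing only $Q*Y$ is the quadratic form of $Y$ with symbol $\kappa w\hat J$, whose norm is at most $2\theta^{-2}$. Replacing $Y$ by $W$ changes it by $O(\theta^2)$. Using $\int\hat J=0$ and Eq. (6), we find that its value on $W$ is

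$$
\kappa\int w\operatorname{tr}(\hat J\Sigma_W)
=-\kappa\int_\Omega(1-w)\operatorname{tr}(\hat J\Sigma_W)
\le2B^2\int_\Omega\lambda\le\frac\Gamma4 .
$$

The cross term equals $-2\lambda(\omega_*)\mathbb E\langle(Q*D)_0,\zeta_0\rangle$. Move $Q$ onto $\zeta$ and use $\lambda|\hat Q|^2\le2\theta^{-2}$. The absolute value of the cross term is then at most

$$
2\lambda(\omega_*)|\hat Q(\omega_*)|\,u(\omega_*)^{-1/2}\sqrt B\,\theta^4
\le2\sqrt{2B\Gamma}\,\theta^3\le\frac\Gamma4+8B\theta^6 .
$$

Altogether the form is at most $-\Gamma/2+O(\theta^2)\le-\theta/(16d)$, uniformly in $\delta$. Finally,

$$
|\mathbb Ee_0|=|\hat Q(0)|\,|\mathbb EY_0|\le B\sqrt{2\delta}.
$$

Taking $\delta$ small proves Eq. (5). We have therefore found a realization with $\mathcal D\le4\theta$.

*Positive transitions.* Apply this result to the data $R(r)/(1-t)$, $1\le r\le N$, with small $t>0$. Mix the resulting law with the law of independent letters of frequencies $p$, giving the latter weight $t$. The mixture realizes $R$ and gives every word positive probability. By Eq. (2), convexity and continuity in $t$, it has $\mathcal D\le5\theta$ for small $t$.

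The $N$-step Markov chain with the same law of $(N+1)$-words has the same $\mathcal D$ and the same correlations up to distance $N$. This proves Eq. (3). ∎

## III. DISCUSSION

The chain in Theorem 1 is ergodic, since its transitions are positive. Its existence is part of the assertion, and the spectrum may have arbitrarily deep dips and arbitrarily high peaks. Thus weak pair correlations force no correction to the additive CPF at any finite order in $\varepsilon$.

The same holds for the entropy of this chain. Replace its CPF by the additive one, projected onto the simplex. The entropy of a law on $A$ is Hölder continuous with exponent $1/2$, so $h_N$ changes by $O(\mathcal D^{1/4})$, which is exponentially small.

Some restriction on $\varepsilon$ is necessary. For unbiased binary letters $X_t=\pm1$, the data $R(1)=R(2)=-a$ are admissible for $0<a<1/2$ and have $\varepsilon=2a^2/(1-a)$. They cannot be realized for $a>1/3$, because $(X_0+X_1+X_2)^2\ge1$. Hence $\varepsilon_0\le1/3$ in this case.

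Uniformity in $N$ permits infinite memory. Suppose that $R(r)$ is given for all $r$, that every finite section is admissible, and that the increasing variances $\varepsilon_N$ tend to $\varepsilon\in(0,\varepsilon_0]$. A weak limit of the chains in Theorem 1 has all the prescribed correlations. For each fixed $L$, Jensen's inequality and continuity show that it satisfies

$$
\mathbb E\big|\mathbb E[X_0|a_{-L}^{-1}]\big|^2\le\varepsilon+e^{-c/\varepsilon}.
$$

So its best predictor from the entire past improves on the best linear one by at most $e^{-c/\varepsilon}$. We do not claim that this limit is ergodic.

## IV. NEARLY WHITE SEQUENCES

We now turn to the regime most favorable to Ref. [1], in which

$$
b=\|F\|_\infty
$$

is small. Since $\mathbb E|X_0|^2=d$, we have $\varepsilon\le db^2$. From $\Psi-F=\Psi*F$ we obtain, for small $b$,

$$
\|\Psi\|_\infty\le2b,\qquad \|F\|_2^2\le3\varepsilon,\qquad \|\Psi-F\|_2^2\le2b^2\varepsilon. \tag{7}
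$$

The spectral density $(I+\hat\Psi)\Sigma(I+\hat\Psi)^*$, and hence the matrix $T$, equals $I+O(b)$ in operator norm. The Yule–Walker equations then give

$$
\sum_{r=1}^N\|R(r)-F(r)\|^2=O(b^2\varepsilon),\qquad
I-\Sigma=\sum_rF(r)F(r)^T+O(b\varepsilon). \tag{8}
$$

In particular, the double sum in Eq. (1), which equals $\sum_{r\le N}\|R(r)\|^2$, is $\varepsilon(1+O(b))$.

Conversely, every $F$ with small $b$ is the memory function of admissible data. To see this, solve $\Phi(\Sigma)=I$ by a Neumann series and form the corresponding autoregression.

Let $a'_{-N},\dots,a'_{-1}$ be independent letters with frequencies $p$, and let $X'_t$ be the corresponding vectors. For $\delta$ of either sign, define

$$
\Pi(\delta)=\Pr\big\{P_{\rm add}(\beta\,|\,a'_{-N},\dots,a'_{-1})<-\delta p_\beta\ \text{ for some }\beta\big\}.
$$

**Theorem 2.** *For every $\delta\in(0,1)$ and $K>0$ there are $b_0,C>0$, depending only on $p,\delta,K$, such that all admissible data with $0<b\le b_0$ satisfy*

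$$
\frac{\Pi(\delta)-e^{-K/\varepsilon}}{C}\ \le\ \mathcal D_{\min}\ \le\ CN\big[\Pi(-\delta)+e^{-K/\varepsilon}\big]. \tag{9}
$$

Both bounds follow from one comparison with independent letters, which is proved in Appendix C.

**Proposition 2.** *For every $\delta,K>0$ there are $b_0,C>0$ such that the following holds when $0<b\le b_0$. Let $X$ be a sequence of letters adapted to a filtration $(\mathcal F_t)$, and put*

$$
Z_t=\mathbb E[X_t|\mathcal F_{t-1}],\qquad M=X-Z,\qquad U=\Psi*M .
$$

*Suppose that $|Z_t|\le|U_t|+\Xi_t$, where $\Xi_t\ge0$ and $\mathbb E\Xi_t^2\le\sigma^2$. Then $X$ can be coupled with the independent letters $X'$ so that*

$$
\Pr\{|U_0-(F*X')_0|>\delta\}\le e^{-K/\varepsilon}+C\sigma^2 .
$$

*Proof of the lower bound in Eq. (9).* Take any realization. We may replace it by the $N$-step Markov chain with the same law of $(N+1)$-words, and we use the natural filtration.

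Then $D=Z-F*X$ has mean square $\mathcal D$. Since $(I-F)*X=M+D$, we have

$$
Z=U+(I+\Psi)*D .
$$

By Eq. (7), the last term has mean square at most $4\mathcal D$. So Proposition 2 applies with $\sigma^2=4\mathcal D$.

The point $Z_0$ always lies in $\mathcal S$. On the event defining $\Pi(\delta)$, the point $(F*X')_0$ is at distance more than $\delta\sqrt{p_*}$ from $\mathcal S$. On that event, one of $|U_0-(F*X')_0|$ and $|Z_0-U_0|$ exceeds $\delta\sqrt{p_*}/2$. Proposition 2 and Chebyshev's inequality give $\Pi(\delta)\le e^{-K/\varepsilon}+C\mathcal D$. ∎

*Proof of the upper bound in Eq. (9).* Generate letters by the following rule. Given the past of $M$, compute $U_t=(\Psi*M)_t$ and let $Z_t$ be the point of $\mathcal S$ nearest to $U_t$. Draw $X_t$ with mean $Z_t$, and put $M_t=X_t-Z_t$. This is a continuous Markov rule on a compact space of pasts, so it has a stationary version.

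Set $\Delta=Z-U$ and $\nu=\mathbb E(|\Delta_0|+|\Delta_0|^2)$. Since $0\in\mathcal S$, we have $|Z_t|\le|U_t|$ and $|\Delta_t|\le|U_t|\mathbf 1\{U_t\notin\mathcal S\}$. Proposition 2, with $\sigma=0$ and with $\delta\sqrt{p_*}$ in place of $\delta$, gives

$$
\Pr\{U_0\notin\mathcal S\}\le\Pi(-\delta)+e^{-K/\varepsilon}.
$$

By Azuma's inequality, Eq. (C1), the values of $|U_0|$ above a sufficiently large constant contribute at most $e^{-K/\varepsilon}$ to $\nu$. Therefore

$$
\nu\le C\big[\Pi(-\delta)+e^{-K/\varepsilon}\big].
$$

It remains to find a realization with $\mathcal D=O(N\nu)$. We may assume that $N\nu$ is below a small constant, since otherwise any realization will do.

We have $X-\Delta=(I+\Psi)*M$ and $\mathbb EX_0=\mathbb E\Delta_0$. Because $X$ is bounded, the second moments of $X$ and $X-\Delta$ differ by $O(\nu)$ at every distance. At distance zero this gives $\Phi(\mathbb EM_0M_0^T)=I+O(\nu)$, so $\mathbb EM_0M_0^T=\Sigma+O(\nu)$. Consequently, uniformly for $1\le r\le N$,

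$$
\mathbb EX_0=O(\nu),\qquad \mathbb EX_rX_0^T=R(r)+O(\nu),\qquad
\mathcal E\le\mathbb E|U_0|^2=\varepsilon+O(\nu).
$$

If $\nu=0$, we are done. Otherwise, first cancel the mean by mixing in, with weight $\nu/\tau$, an independent sequence whose letters have a suitable mean of length at most $\tau$. The mixture has frequencies $p$ and correlations $R_1=R+O(\nu)$. It still satisfies $\mathcal E\le\varepsilon+O(\nu)$.

Next put $t=C_1N\nu$ and define $R_2$ by $(1-t)R_1+tR_2=R$. Then $R_2(r)-R(r)=O(1/(C_1N))$. The block matrix of $R_2$ is therefore $I+O(b+1/C_1)$ in operator norm.

For large $C_1$ and small $b$, the data $R_2$ are admissible, and the variance of their linear predictor is at most $\varepsilon_0$. They have a realization by Theorem 1, or trivially if $R_2=0$. Mixing it in with weight $t$ gives exactly the correlations $R$, with $\mathcal E\le\varepsilon+O(N\nu)$. Equation (2) completes the proof. ∎

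## V. APPLICATIONS TO LONG MEMORY FUNCTIONS

The additive probability of the letter $\beta$ has mean $p_\beta$ and variance

$$
v_\beta=p_\beta^2\,\xi_\beta^T(I-\Sigma)\xi_\beta
=\sum_{r=1}^N\sum_\alpha\frac{C_{\alpha\beta}^2(r)}{p_\alpha}+O(b\varepsilon).
$$

When the memory is spread over many distances, these numbers determine the exponent.

**Corollary.** *For fixed $p$, consider a family of admissible data with $\varepsilon>0$ such that*

$$
b\to0,\qquad \frac{\max_r\|F(r)\|}\varepsilon\to0,\qquad \varepsilon\ln N\to0 .
$$

*Then*

$$
\ln\mathcal D_{\min}\sim-\min_\beta\frac{p_\beta^2}{2v_\beta}. \tag{10}
$$

*The lower bound on $\mathcal D_{\min}$ does not require the condition on $N$.*

*Proof.* Put $V=\max_\beta v_\beta/p_\beta^2$. Since $\sum_\beta v_\beta/p_\beta=\varepsilon$, we have $\varepsilon\le V\le\varepsilon/p_*$. Each $\langle\xi_\beta,(F*X')_0\rangle$ is a sum of independent centered terms of size $o(\varepsilon)$. By Eq. (8), its variance is $v_\beta/p_\beta^2+o(\varepsilon)$.

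We use Kolmogorov's exponential bounds [14]. For a sum of independent centered terms bounded by $a$, with variance $s^2$, they give

$$
\ln\Pr\{\text{sum}>x\}\sim-\frac{x^2}{2s^2}
\qquad\text{when } x/s\to\infty \text{ and } ax/s^2\to0 .
$$

Apply this to the letter attaining $V$. For all letters use Bernstein's upper bound $\exp[-x^2/(2s^2+ax)]$. We obtain $\ln\Pi(\pm\delta)\sim-(1\pm\delta)^2/(2V)$. Substitute into Eq. (9) with $K=3$, and let $\delta\to0$. ∎

In particular, no exactly additive chain has these correlations, although they become arbitrarily weak.

For explicit examples, take the Rudin–Shapiro signs $\chi_r=\pm1$. They satisfy $|\sum_{r=1}^N\chi_re^{ir\omega}|\le5\sqrt N$ [15]. Let $n$ be the unit vector along $\xi_\beta$ for a rarest letter $\beta$, and put

$$
F(r)=a\,\chi_r\,nn^T,\qquad 1\le r\le N .
$$

Then $b\le5a\sqrt N$, and $\varepsilon\sim a^2N$ when $a\sqrt N\to0$. Any small value of $\varepsilon$ is obtained with $N=\lceil\varepsilon^{-2}\rceil$ and a suitable $a\sim\varepsilon^{3/2}$. The corollary gives

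$$
\mathcal D_{\min}=\exp\Big[-(1+o(1))\frac{p_*}{2(1-p_*)\,\varepsilon}\Big]. \tag{11}
$$

Thus, for every $p$, Theorem 1 is optimal up to the value of $c$.

For unbiased binary letters, Eq. (11) reads $\exp[-(1+o(1))/(2\varepsilon)]$. This is the worst case among all binary families with $b\to0$ and $\varepsilon\ln N\to0$. Indeed, Hoeffding's inequality gives $\Pi(-\delta)\le2\exp[-(1-\delta)^2/(2\|F\|_2^2)]$, and $\|F\|_2^2\sim\varepsilon$.

Theorem 2 also describes where exact additivity is lost. Take unbiased binary letters and $F(r)=k\chi_r/N$ with fixed $k>0$. For $k<1$ the additive CPF is positive, so $\mathcal D_{\min}=0$ by Eq. (4). For $k>1$, $\Pi$ is a binomial tail and $\varepsilon\sim k^2/N$. Equation (9) with $K=k^2$ yields

$$
\lim_{N\to\infty}\frac{\ln\mathcal D_{\min}}N
=-\frac{1+1/k}2\ln\Big(1+\frac1k\Big)-\frac{1-1/k}2\ln\Big(1-\frac1k\Big).
$$

## VI. CONCLUSION AND PERSPECTIVES

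(i) For fixed letter frequencies and small $\varepsilon$, the additive CPF behind Eq. (1) can be made accurate to $e^{-c/\varepsilon}$ in mean square. The prescribed correlations are kept exactly, at any memory length.

(ii) Equation (11) shows that the order of this exponent cannot be improved. The obstruction is the set of rare words on which the additive formula is negative.

(iii) The exact exponent, Eq. (10), is proved only for nearly white spectra with a spread-out memory of subexponential length. We have not determined the best $c$ in Theorem 1. We also do not know whether the factor $N$ in Eq. (9) is needed.

(iv) Theorem 1 is an existence result. An efficient generator with the same accuracy remains to be found.

## APPENDIX A

Here we prove the balancing statement behind Proposition 1. It allows an opponent to choose a price $\lambda$ before each step and the length $h$ of the step after its sign is chosen.

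Three ideas come from Ref. [9]: sorting the masses of neighboring points, the fact that sorting contracts total variation, and keeping the mass of each label fixed. We add a forced gap in the sorting, a logarithmic potential, and an initial law that uses the row norms.

**Lemma.** *Let $v_1,\dots,v_n\in\mathbb R^k$, $k\le n$, be the columns of a matrix whose rows and columns all have squared norm at most $\rho\le10^{-3}$. Put $\gamma=\sqrt2\,e^{-1/(256\rho)}$. There are convex functions $V_0,\dots,V_n:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ with the following properties.*

*(a) $V_0(0)\le4\gamma n$.*

*(b) $V_n\ge0$, and $V_n(y)=+\infty$ outside $[-1,1]^k$.*

*(c) If $V_{t-1}(y)<\infty$ and $|\lambda|\le1$, there is a sign $\sigma$ such that*

$$
V_t(y+\sigma hv_t)+\lambda\sigma h\le V_{t-1}(y)\qquad\text{for all }h\in[2\gamma,\,1/5].
$$

*Proof.* Note that $\gamma<0.03$.

*The initial law.* Round a real number $l+f$, with $l\in\mathbb Z$ and $0\le f<1$, to $l$ with probability $\cos^2\vartheta(f)$ and to $l+1$ otherwise. Here $\vartheta=0$ on $[0,1/4]$, $\vartheta=\pi/2$ on $[3/4,1]$, and $\vartheta$ is linear in between. The rule is symmetric under change of sign and always returns zero on $[-1/4,1/4]$. The square root of its law is $\pi$-Lipschitz as a map into $\ell^2$.

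Choose uniform signs $x_1,\dots,x_n$ and put $y(x)=\sum_tx_tv_t$. Round the coordinates of $y(x)$ independently to obtain $j\in\mathbb Z^k$. Let $P_n$ be the finitely supported law of $(j,x)$. By symmetry, $\mathbb Ej=0$.

Hoeffding's inequality gives $\Pr\{|y_i(x)|>1/8\}\le\gamma^2$. Since the conditional entropy of $j$ given $x$ is at most $k\gamma^2\ln2$,

$$
\sum P_n\ln(2^nP_n)\ge-n\gamma^2. \tag{A1}
$$

Let $P^{(t)}$ denote a law $P$ with $x_t$ reversed. Reversing $x_t$ changes $y_i$ by $2|v_{ti}|\le1/8$. It therefore affects the $i$th rounding only if $|y_i|>1/8$. Squared Hellinger distance is subadditive over products, so

$$
\Big\|\sqrt{P_n}-\sqrt{P_n^{(t)}}\Big\|_2^2\le4\pi^2\rho\gamma^2\le\gamma^2,
\qquad\text{and hence}\qquad \|P_n-P_n^{(t)}\|_1\le2\gamma. \tag{A2}
$$

*Sorting.* Define $P_{t-1}$ from $P_t$ as follows. Take a pair of points that differ only in $x_t$, with masses $f_\pm=\frac S2(1\pm r)$ at $x_t=\pm1$. Replace these masses by $\frac S2(1\pm\bar r)$, where $\bar r=\max(|r|,\gamma)$. Equivalently, the new masses are

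$$
\max\Big\{f_+,f_-,\frac{1+\gamma}2S\Big\},\qquad
\min\Big\{f_+,f_-,\frac{1-\gamma}2S\Big\}.
$$

This operation is monotone and preserves mass. Applying it to the pointwise minimum of two laws shows that it does not increase their $\ell^1$ distance. It commutes with reversals of the other signs and preserves the joint law of all other coordinates. By convexity, it does not decrease $\sum P\ln P$.

Put $\beta_t=P_{t-1}\{x_t=-1\}$. By Eq. (A2) and the contraction property,

$$
0\le1-2\beta_t=\sum_{\rm pairs}S\bar r\le\gamma+\tfrac12\|P_t-P_t^{(t)}\|_1\le2\gamma. \tag{A3}
$$

*The potentials.* Set

$$
V_t(y)=3\gamma(n-t)-\frac1\gamma\max_\mu\mathbb E_\mu\ln(2^nP_t).
$$

The maximum is taken over laws $\mu$ on the support of $P_t$ that satisfy

$$
\mathbb E_\mu\Big[\sum_{i\le t}x_iv_i-j\Big]=y,\qquad \mu\{x_i=-1\}=\beta_i\quad(i>t).
$$

If there is no such law, put $V_t(y)=+\infty$. These functions are convex.

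Taking $\mu=P_0$ and using Eq. (A1) gives (a). Property (b) holds because $2^nP_n\le1$, and because $y(x)-j\in[-1,1]^k$ on the support of $P_n$.

*One step.* Let $\mu$ be optimal for $V_{t-1}(y)$. We move each of its points to a member of the same pair having positive $P_t$-mass. Write $x$ for the new value of $x_t$, and call $\ln P_t(\text{new})-\ln P_{t-1}(\text{old})$ the gain. Let $\tilde r$ be $r/\gamma$ truncated to $[-1,1]$. There are three kinds of points.

1. The old sign is $-1$. Then $\bar r<1$, so both moves are allowed. The gain is
$$\ln\frac{1+rx}{1-\bar r}\ge\gamma(1+\tilde rx)-\gamma^2 .$$
For $|r|\le\gamma$ this follows from $\ln(1+z)\ge z-z^2$. For $|r|>\gamma$ the two possible gains are $0$ and at least $2\gamma$.
2. The old sign is $+1$ and $|r|\le\gamma$. Choose $x$ by a fair coin. The mean gain is $\frac12\ln(1-r^2)-\ln(1+\gamma)\ge-\gamma-\gamma^2$.
3. The old sign is $+1$ and $|r|>\gamma$. Choose $x=\operatorname{sign}r$. The gain is zero.

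Let $a$ be the contribution of the third kind to the mean of $x$. The mass of that kind is at least $|a|$ and at most $1-\beta_t$.

The first kind has mass $\beta_t$. Given $|w|\le\beta_t$, let each of its points choose $x$ with mean $w/\beta_t$. Let $\lambda'\in[-1,1]$ be the average of $\tilde r$ over these points.

The overall mean of $x$ is then $a+w$. By Eq. (A3), the mean gain divided by $\gamma$ is at least

$$
\beta_t+\lambda'w-(1-\beta_t-|a|)-\gamma\ \ge\ |a|+\lambda'w-3\gamma .
$$

The constraints with $i>t$ are unaffected. Therefore

$$
V_t(y+(a+w)v_t)\le V_{t-1}(y)-|a|-\lambda'w\qquad(|w|\le\beta_t). \tag{A4}
$$

Take $w=\sigma h-a$. To prove (c), we need $|w|\le\beta_t$ and $\lambda\sigma h-|a|-\lambda'w\le0$.

If $|a|\le1/5$, choose $\sigma$ with $(\lambda-\lambda')\sigma\le0$. Then $|w|\le2/5\le\beta_t$. The required expression equals $(\lambda-\lambda')\sigma h-(|a|-\lambda'a)$, which is nonpositive.

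If $|a|>1/5$, choose $\sigma=\operatorname{sign}a$. Then $|w|=|a|-h\le1-\beta_t-2\gamma\le\beta_t$. The expression is at most $h-|a|+|w|=0$. ∎

## APPENDIX B

Here we prove Proposition 1, starting with a finite horizon $n$.

List the $\ell=m(m-1)/2$ edge vectors $u_i=\xi_\alpha-\xi_\beta$ of $\mathcal S$, with one orientation for each edge. Define the linear maps

$$
\mathcal L_te=\frac{\sqrt d}\tau\,\big(G(t'-t)e\big)_{1\le t'\le n}\in\mathbb R^{dn}.
$$

Apply the lemma to the $n\ell\ge nd$ vectors $5m\mathcal L_tu_i$, ordered first by $t$ and then by $i$. Their rows and columns have squared norms $O(\rho)$. So we may take $\gamma=\sqrt2e^{-c'/\rho}$ for a constant $c'>0$. Write $\mathcal V_t=V_{t\ell}$ and $\lambda_0=1/(5mB)$.

Suppose that $\mathcal V_{t-1}(y)<\infty$, $|z|\le2\tau$, and $\lambda\in\mathbb R^d$ with $|\lambda|\le\lambda_0$. We claim that the convex set

$$
\mathcal K=\{e:\ \mathcal V_t(y+\mathcal L_te)+\langle\lambda,e\rangle\le\mathcal V_{t-1}(y)\}
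$$

contains $\xi_\alpha-z$ for some letter $\alpha$.

Use property (c) for the $\ell$ vectors of time $t$, with prices $5m\langle\lambda,u_i\rangle$. Taking $h=2\gamma$ throughout produces signs $\sigma_1,\dots,\sigma_\ell$ and a point of $\mathcal K$ within $O(\gamma)$ of zero.

Now repeat the first $i-1$ steps, take $h=1/5$ at step $i$, and take $h=2\gamma$ afterwards. This produces a point of $\mathcal K$ within $O(\gamma)$ of $m\sigma_iu_i$.

The signs $\sigma_i$ orient the complete graph on $A$. Every such orientation has a directed path $\alpha_1,\dots,\alpha_m$ through all vertices, by Rédei's theorem. Thus $\mathcal K$ contains points within $O(\gamma)$ of each vertex of the nondegenerate simplex

$$
0,\qquad m(\xi_{\alpha_i}-\xi_{\alpha_{i+1}})\quad(1\le i<m).
$$

On the other hand,

$$
\xi_{\alpha_1}-z=\sum_{i=1}^{m-1}\Big(\frac1m\sum_{l>i}q_{\alpha_l}(z)\Big)\,m(\xi_{\alpha_i}-\xi_{\alpha_{i+1}}).
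$$

All barycentric coordinates of this point in that simplex are at least $p_*/(2m)$. There are finitely many possible simplices, so for small $\gamma$ the point remains inside after the vertices are perturbed. This proves the claim.

Restrict to the letters for which $\mathcal V_t(y+\mathcal L_t(\xi_\alpha-z))$ is finite. Apply the minimax theorem to laws on these letters and to the ball $|\lambda|\le\lambda_0$. It gives a law $q$ such that

$$
\sum_\alpha q_\alpha\mathcal V_t\big(y+\mathcal L_t(\xi_\alpha-z)\big)
+\lambda_0\Big|\sum_\alpha q_\alpha\xi_\alpha-z\Big|\le\mathcal V_{t-1}(y). \tag{B1}
$$

We fix a Borel choice of $q$ as a function of $(y,z)$.

Start from $y_0=0$, with $Y_t=0$ for $t\le0$. At time $t$ put $z_t=s_t+(G*Y)_t$, and draw $X_t$ from the law in Eq. (B1) for $(y_{t-1},z_t)$. Then set

$$
Y_t=X_t-z_t,\qquad y_t=y_{t-1}+\mathcal L_tY_t .
$$

We must check that $|z_t|\le2\tau$. The $t$th block of $y_{t-1}$ is $(\sqrt d/\tau)(G*Y)_t$, and all remaining vectors vanish in that block. By (c), a state of finite potential can be continued to a terminal state of finite potential. By (b), the entries of the block therefore lie in $[-1,1]$. Hence $|(G*Y)_t|\le\tau$, as required. Also $z_t\in\mathcal S$, so $|Y_t|\le B$.

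Summing Eq. (B1) over $t$ and using (a) and (b), we obtain

$$
\frac1n\sum_{t=1}^n\mathbb E\big|\mathbb E[Y_t|\mathcal F_{t-1}]\big|\le\frac{4\ell\gamma}{\lambda_0}\le e^{-c_1/\rho}
$$

for a suitable $c_1$ and all small $\rho$.

Extend $Y$ by zero and $X$ by a fixed letter outside $[1,n]$. Move the origin to a uniform time in $[1,n]$, and take a weak subsequential limit as $n\to\infty$. The limit is stationary and preserves the law of $s$.

The identity $X=s+Y+G*Y$ persists because $G$ is summable. The bound on the conditional mean persists because it is equivalent to the inequalities $\mathbb E\langle Y_0,g\rangle\le e^{-c_1/\rho}$, taken over all continuous functions $g$ of $s$ and the past of $Y$ with $|g|\le1$. ∎

## APPENDIX C

Here we prove Proposition 2. The martingale differences $M_t$ are bounded by $B$. The Azuma–Hoeffding estimates give, for deterministic vectors $g_r$ and any causal summable filter $H$,

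$$
\mathbb E\,e^{\sum_r\langle g_r,M_{-r}\rangle}\le e^{B^2\sum_r|g_r|^2/2},\qquad
\Pr\{|(H*M)_0|>x\}\le2d\,e^{-x^2/(2dB^2\|H\|_2^2)}. \tag{C1}
$$

At each time $t$, use fresh randomness to couple the conditional law $q(Z_t)$ of $X_t$ maximally with $p$. Let $X'_t$ be the second letter of the coupling. In the enlarged filtration $X'_t$ has conditional law $p$, so these letters are independent.

The conditional probability that $X_t\ne X'_t$ is at most $|Z_t|$. Thus $Y_t=M_t-X'_t$ is a martingale difference, bounded by $2B$, with conditional second moment at most $B^2|Z_t|$. We have

$$
U_0-(F*X')_0=((\Psi-F)*M)_0+(F*Y)_0 .
$$

By Eqs. (7) and (C1), the first term exceeds $\delta/3$ in norm with probability at most $2d\,e^{-(K+1)/\varepsilon}$ when $b$ is small.

Put $L=18B/\delta$. The distances with $\|F(r)\|>L\varepsilon$ satisfy $\sum\|F(r)\|\le3/L$. They contribute at most $\delta/3$ to the second term.

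Let $\Theta$ be the contribution of the other distances. For those distances put $w_r=\|F(r)\|^2/(3\varepsilon)$, and put $w_r=0$ elsewhere. Then $\sum w_r\le1$ and $w_r\le L^2\varepsilon/3$. Define

$$
V=\sum_rw_r|Z_{-r}|,\qquad x=\frac\delta{3\sqrt d},\qquad \Lambda=\frac{K+2}x,\qquad C_2=3\Lambda^2B^2e^{2\Lambda LB}.
$$

For a unit vector $n$ and each distance contributing to $\Theta$, the inequality $e^z\le1+z+z^2e^{|z|}$ gives

$$
\mathbb E\big[e^{(\Lambda/\varepsilon)\langle n,F(r)Y_{-r}\rangle}\,\big|\,\text{past}\big]\le e^{C_2w_r|Z_{-r}|/\varepsilon}.
$$

As in Freedman's inequality [16], multiplying these bounds shows that $\mathbb E\exp[(\Lambda\langle n,\Theta\rangle-C_2V)/\varepsilon]\le1$. Put $\varrho=1/C_2$ and let $n$ run over the signed coordinate vectors. Then

$$
\Pr\{|\Theta|>\delta/3,\ V\le\varrho\}\le2d\,e^{-(K+1)/\varepsilon}.
$$

If $V>\varrho$, then one of $\sum_rw_r\Xi_{-r}^2$ and $\sum_rw_r|U_{-r}|^2$ exceeds $\varrho^2/4$. The first event has probability at most $4\sigma^2/\varrho^2$.

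For the second event, write $\sum_rw_r|U_{-r}|^2=|\mathsf AM|^2$, where $\mathsf A$ is a deterministic linear map of finite rank. By Eq. (7) and $\|\Psi\|_2^2\le2\varepsilon$,

$$
\|\mathsf A\|_{\rm op}^2\le2L^2b^2\varepsilon,\qquad \|\mathsf A\|_{\rm HS}^2\le2\varepsilon .
$$

We linearize the square with an independent standard Gaussian vector $g$, as in Ref. [17]. For $s=1/(4B^2L^2b^2\varepsilon)$, Eq. (C1) gives

$$
\mathbb Ee^{s|\mathsf AM|^2/2}=\mathbb Ee^{\sqrt s\langle\mathsf A^Tg,M\rangle}
\le\det(I-sB^2\mathsf A\mathsf A^T)^{-1/2}\le e^{2sB^2\varepsilon}.
$$

Since $\varepsilon\le db^2$, for small $b$ the second event has probability at most $e^{-s\varrho^2/16}\le e^{-(K+1)/\varepsilon}$.

Adding the estimates gives $(4d+1)e^{-(K+1)/\varepsilon}+4\sigma^2/\varrho^2$. For small $b$ this is at most $e^{-K/\varepsilon}+C\sigma^2$. ∎
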